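# On the complexity of finding several first-order critical points in constrained nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the feasible set of a smooth optimization problem be a fixed, known, compact connected manifold without boundary, of dimension $d$, and let $r$ be the least number of generators of its fundamental group. We count the objective evaluations needed to find either $k$ distinct $\epsilon$-approximate first-order critical points or a nearly degenerate one, for objectives with bounded derivatives up to order three. If $d\ge3$ and $k\le 2r+2$, then $O(\epsilon^{-4})$ evaluations of the objective and its first two derivatives suffice, with a constant depending on the feasible set. If $d\ge24$ and $k\ge 2r+3$, then every algorithm needs at least $\epsilon^{-\alpha d}$ evaluations in the worst case for small $\epsilon$, where $\alpha>0$ is an absolute constant. This holds even for randomized algorithms using derivatives of all orders. In high dimension, the fundamental group of the feasible set thus determines exactly how many critical points can be found with an exponent independent of the dimension.

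**Keywords:** evaluation complexity, constrained nonlinear optimization, multiple critical points, Morse theory, lower bounds.

## 1 Introduction

The cost of computing one approximate first-order critical point of the problem

$$\text{minimize } f(x)\quad\text{such that}\quad c(x)=0,\qquad x\in\mathbb R^n,\tag{1.1}$$

has been studied in detail. Cartis, Gould and Toint (2014) used a short-step homotopy to bound it by $O(\epsilon^{-2})$ evaluations, a bound valid for the scaled criticality measure of their corrigendum (Cartis, Gould and Toint, 2017). This order is optimal already without constraints (Carmon, Duchi, Hinder and Sidford, 2020), and it is also achieved by Riemannian steepest descent (Boumal, Absil and Cartis, 2019). In this sense, constraints do not affect the complexity of finding a critical point.

Constraints do affect how many critical points there are. Suppose that the feasible set $\mathcal M$ is a compact connected manifold without boundary, of dimension $d$. By the Morse inequalities (Milnor, 1963), every smooth objective has either a degenerate critical point on $\mathcal M$ or at least $b(\mathcal M)$ critical points, where $b(\mathcal M)$ is the sum of the Betti numbers over any field. These further points are often the ones of interest, as with nonlinear eigenvectors, excited states and equilibria of oscillator networks. We ask how many of them can be found at a rate which, like $\epsilon^{-2}$, does not deteriorate with the dimension.

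Let $J$ be the Jacobian of $c$. We call $x\in\mathcal M$ *$\epsilon$-critical* if

$$\|\operatorname{grad}f(x)\|=\min_y\|\nabla f(x)-J(x)^Ty\|\le\epsilon,$$

where $\operatorname{grad}f$ is the Riemannian gradient. We call it *$\epsilon$-degenerate* if, in addition, the Riemannian Hessian at $x$ has an eigenvalue of modulus at most $\epsilon^{1/3}$. Two $\epsilon$-critical points are *distinct* if their distance in $\mathcal M$ is at least $\epsilon^{1/2}$. We will see that, for small $\epsilon$, distinct points that are not $\epsilon$-degenerate approximate different exact critical points. The computational form of Morse's alternative is then

$$\mathcal P_k:\qquad\text{find $k$ pairwise distinct $\epsilon$-critical points, or one $\epsilon$-degenerate point.}$$

Many methods look for additional critical points, including deflation (Farrell, Birkisson and Funke, 2015), mountain pass algorithms (Moré and Munson, 2004, Lewis and Pang, 2011) and bisection between basins of attraction (Skufca, Yorke and Eckhardt, 2006, Barutello and Terracini, 2007). On the negative side, Hirsch, Papadimitriou and Vavasis (1989) proved exponential lower bounds for Brouwer fixed points, but their vector fields are not gradients. Su, Zhang and Zhao (2026) give deterministic bounds, exponential in the dimension, for locating saddle points of uniformly nondegenerate functions. The closest result is that of Bernasconi, Castiglioni, Celli and Hollender (2026), who show that stationary points of min-max problems on $[0,1]^d\times[0,1]^d$ require exponentially many queries. There, both players control many variables. We know of no earlier result that determines how many critical points can be found efficiently on a given feasible set.

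Let $r$ be the least number of generators of the fundamental group $\pi_1(\mathcal M)$. For fixed and known $\mathcal M$, for objectives with bounded derivatives up to order three, and for $\epsilon$ tending to zero, we prove the following.

- If $d\ge3$ and $k\le2r+2$, then $\mathcal P_k$ can be solved in $O(\epsilon^{-4})$ objective evaluations.
- If $d\ge24$ and $k\ge2r+3$, then $\mathcal P_k$ requires at least $\epsilon^{-\alpha d}$ evaluations, for an absolute constant $\alpha>0$.

Exhaustive search costs $O(\epsilon^{-d})$, so beyond the threshold the exponent is proportional to $d$. The threshold can be far smaller than the number of critical points known to exist:

| Feasible set | $b(\mathcal M)$ over $\mathbb Z_2$ | $2r+2$ |
|---|---|---|
| Unit vectors of $\mathbb R^{d+1}$ up to sign (rank-one projectors) | $d+1$ | $4$ |
| Rotations of $\mathbb R^N$, $N\ge3$ | $2^{N-1}$ | $4$ |
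| Hermitian $N\times N$ projectors of rank $j$ | $\binom Nj$ | $2$ |
| $d$ complex numbers of modulus one | $2^d$ | $2d+2$ |

The main difficulty lies in the lower bound. Problem $\mathcal P_k$ prescribes neither the value nor the index of its solutions, so every approximate critical point beyond the first $2r+2$ must be hidden. In particular, we must hide saddles with only two descent directions, without creating any critical point that is easy to find.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 shows how to hide a saddle, and Section 5 deduces the lower bound. Section 6 discusses the results and their limits.

## 2 The SSB Algorithm

The constraints are fixed and known, and only evaluations of the objective are counted. An evaluation returns $f$, its gradient and its Hessian at a point of $\mathcal M$. The *index* of an $\epsilon$-critical point is the number of negative eigenvalues of its Riemannian Hessian.

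The algorithm terminates whenever it meets an $\epsilon$-degenerate point. It keeps a list of $\epsilon$-critical points, and appends each new one that is distinct from all those listed. The *representative* of an $\epsilon$-critical point is the first listed point from which it is not distinct. For a listed point $p$ of positive index, we fix a unit eigenvector $e$ for a negative eigenvalue, and call $p^\pm=\exp_p(\pm\sqrt\epsilon\,e)$ the *exits* of $p$.

A *descent* iterates the map

$$S(x)=\begin{cases}\exp_x\!\Big(-\dfrac\epsilon2\,\dfrac{\operatorname{grad}f(x)}{\|\operatorname{grad}f(x)\|}\Big)&\text{if $x$ is not $\epsilon$-critical},\\[2mm] p^+&\text{if $x$ has a representative $p$ of positive index}.\end{cases}$$

When it reaches a point whose representative has index zero, it moves to that representative and ends. We join successive points by shortest geodesics, so that a descent is a path. A listed point $p$ of index one defines an *edge*, made of the geodesic from $p^-$ to $p^+$ and the descents from these two exits.

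Let $p$ be a listed point with Hessian $H$, and let $\|v\|\le\sqrt\epsilon$ with $\langle v,Hv\rangle<0$. The *detour* of $\exp_pv$ is the image under $\exp_p$ of the following path. It goes straight from $v$ to its projection on the negative eigenspace of $H$, and then radially to the sphere of radius $\sqrt\epsilon$. If the index is at least two, it continues along a great circle of that eigenspace to $\sqrt\epsilon\,e$. A detour therefore ends at an exit, which is $p^+$ unless the index is one.

The algorithm builds a connected graph $\mathcal G$ whose vertices are listed points of index zero and whose edges are as above. It works in the universal cover $\widetilde{\mathcal M}$, to which $f$, descents, representatives and detours all lift. Fix a vertex $p_0$ and a lift $\tilde p_0$. A lift of a listed point of index zero is *black* if it is reached by lifting, from $\tilde p_0$, a walk in $\mathcal G$. Otherwise it is *white*. Any other point of $\widetilde{\mathcal M}$ takes the colour of the end of its descent, so $S$ preserves colours.

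A *bracket* is a pair of points of different colours at distance at most $\epsilon/2$. If the ends of a path have different colours, bisection along it yields a bracket. Finally, we fix $r$ loops generating $\pi_1(\mathcal M)$, and join their base point to $p_0$ by a shortest geodesic. The Short-Step Bisection (SSB) Algorithm can now be stated.

> **Algorithm 2.1: The SSB algorithm**
>
> **Phase 1:**
>
> 1. Run a descent from any point. Let $\mathcal G$ consist of its end $p_0$.
> 2. Repeat $r$ times:
>
>    (a) Choose a generating loop whose lift from $\tilde p_0$ ends at a white point. Bisect this lift to obtain a bracket $(x,x')$.
>
>    (b) While neither $x$ nor $x'$ is $\epsilon$-critical, obtain a new bracket by bisecting the geodesic from $S(x)$ to $S(x')$.
>
>    (c) Let $p$ represent an $\epsilon$-critical member of the bracket. If $p$ has index one and its exits have different colours, add its edge and the ends of that edge to $\mathcal G$, and end this repetition.
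>
>    (d) Follow the descents from $x$ and $x'$ to their first points where $f\le f(p)-\epsilon^{7/5}$. Of the detours of these two points, choose one whose ends have different colours. Bisect it to obtain a new bracket, and return to (b).
>
> **Phase 2:** Apply Phase 1 to $-f$, with a new list.
>
> Return $p_0$ and the $r$ points accepted in Step 2(c), for each phase.

Step 2(b) is the bisection idea of Skufca et al. (2006) and Barutello and Terracini (2007). Determining a colour also involves testing membership in a subgroup of $\pi_1(\mathcal M)$. This needs no evaluation of $f$, so it is free in our model. It is undecidable for some groups, but elementary for the examples of Section 1.

## 3 Complexity of the SSB Algorithm

We use the following assumptions.

**A.1:** The set $\mathcal M=\{x\mid c(x)=0\}$ is a compact connected $C^\infty$ submanifold of $\mathbb R^n$, without boundary and of dimension $d$. Its tangent space at $x$ is the null space of $J(x)$.

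**A.2:** The function $f$ is of class $C^3$ on $\mathcal M$, and $f$ and its first three covariant derivatives are bounded by one in norm.

In this section, the constants in $O(\cdot)$ depend only on $\mathcal M$, and $\epsilon$ is below a threshold depending only on $\mathcal M$. We first describe $f$ near a listed point.

**Lemma 3.1** *Suppose that A.1 and A.2 hold. Let $p$ be $\epsilon$-critical but not $\epsilon$-degenerate, with Hessian $H$. Then, for $\|v\|\le2\sqrt\epsilon$,*

$$f(\exp_pv)=f(p)+\tfrac12\langle v,Hv\rangle+O(\epsilon^{3/2}),\qquad\|\operatorname{grad}f(\exp_pv)\|=\|Hv\|+O(\epsilon).\tag{3.1}$$

*The ball of radius $2\sqrt\epsilon$ about $p$ contains exactly one exact critical point. Every $\epsilon$-critical point in this ball lies within $O(\epsilon^{2/3})$ of $p$, has value $f(p)+O(\epsilon^{3/2})$, and has a nonsingular Hessian with the same index as $H$.*

**Proof.** Taylor expansion along geodesics gives (3.1). At an $\epsilon$-critical point we then have $\|Hv\|=O(\epsilon)$. Since $\|H^{-1}\|\le\epsilon^{-1/3}$, this gives $\|v\|=O(\epsilon^{2/3})$ and $\langle v,Hv\rangle=O(\epsilon^{5/3})$. The Hessian varies by $O(\sqrt\epsilon)$ over the ball, so it stays nonsingular and keeps its index. For the same reason, $v\mapsto v-H^{-1}\nabla(f\circ\exp_p)(v)$ is a contraction of the ball into itself. Its unique fixed point gives the exact critical point. □

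In particular, an $\epsilon$-critical point within $\sqrt\epsilon$ of a listed point $p$ has representative $p$. We next bound the cost of producing one edge.

**Lemma 3.2** *Suppose that A.1 and A.2 hold and that no $\epsilon$-degenerate point is met. Then a descent takes $O(\epsilon^{-2})$ evaluations. Starting from any bracket, Steps 2(b)–(d) are well defined and accept an edge after $O(\epsilon^{-4})$ evaluations.*

**Proof.** A gradient step decreases $f$ by at least $\frac\epsilon2\|\operatorname{grad}f(x)\|-\frac18\epsilon^2\ge\frac38\epsilon^2$. By Lemma 3.1, a step to an exit decreases $f$ by at least $\frac13\epsilon^{4/3}$. As $|f|\le1$, the first claim follows.

Call $\max[f(x),f(x')]$ the height of a bracket. In Step 2(b), the geodesic has length at most $\frac32\epsilon$. Along it, $f$ exceeds the larger of its end values by at most $\frac18(\frac32\epsilon)^2=\frac9{32}\epsilon^2$. Hence two bisections give a bracket whose height is lower by at least $\frac3{32}\epsilon^2$.

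Now consider Step 2(d). Both $x$ and $x'$ lie within $O(\epsilon^{2/3})$ of $p$ and have value $f(p)+O(\epsilon^{3/2})$. We claim that their descents stay in the closed ball of radius $\sqrt\epsilon$ about $p$ until they end or reach the level $f(p)-\epsilon^{7/5}$. A step to an exit from within this ball goes to $p^+$, which is in the ball and below that level. At distances from $p$ between $\frac14\sqrt\epsilon$ and $\frac12\sqrt\epsilon$, the gradient norm is at least $\frac15\epsilon^{5/6}$ by (3.1). Crossing this shell by gradient steps would thus decrease $f$ by a fixed multiple of $\epsilon^{4/3}$, which is much larger than $\epsilon^{7/5}$. This proves the claim.

If $p$ had index zero, (3.1) would put the level out of reach. Both descents would then end at $p$, although their colours differ. So $p$ has positive index, and both descents reach the level within the ball.

By (3.1), the two detours are defined, and $f\le f(p)-\frac12\epsilon^{7/5}$ along them. They start at points of different colours. They end at points of the same colour, because Step 2(c) did not accept $p$. Hence one of them has ends of different colours. Bisecting it takes $O(|\log\epsilon|)$ descents and lowers the height by at least $\frac14\epsilon^{7/5}$.

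The height stays in $[-1,1]$, so there are $O(\epsilon^{-2})+O(\epsilon^{-7/5}|\log\epsilon|)$ descents in all. □

**Theorem 3.3** *Suppose that A.1 and A.2 hold and that $d\ge3$. For small $\epsilon$, the SSB algorithm solves $\mathcal P_{2r+2}$ in $O(\epsilon^{-4})$ evaluations. Moreover, $\mathcal P_2$ can be solved in $O(\epsilon^{-2})$ evaluations, and $\mathcal P_k$ in $O(\epsilon^{-d})$ evaluations for every $k\le b(\mathcal M)$.*

**Proof.** We may assume that no $\epsilon$-degenerate point is met. While $\mathcal G$ has fewer than $r$ edges, its fundamental group has fewer than $r$ generators. Its image $\mathcal H$ in $\pi_1(\mathcal M,p_0)$ is therefore a proper subgroup. The black lifts of $p_0$ are exactly the ends of the lifts of loops in $\mathcal H$. Some generating loop is not in $\mathcal H$, so Step 2(a) is well defined, and it takes $O(|\log\epsilon|)$ descents.

Lemma 3.2 then provides a lifted edge with one black end and one white end. This edge meets $\mathcal G$ at the projection of its black end. It is not already in $\mathcal G$, since otherwise a walk to the black end could be extended along it, making both ends black.

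Phase 1 thus returns $r+1$ distinct points of index at most one. Phase 2 returns $r+1$ distinct points whose index for $f$ is at least $d-1\ge2$. By Lemma 3.1, points of different indices are distinct. This proves the first statement, and performing only Step 1 of each phase proves the second.

For the third, evaluate on an $\epsilon$-net of $\mathcal M$ with $O(\epsilon^{-d})$ points. Every exact critical point is within $\epsilon$ of a net point, which is then $\epsilon$-critical. If no net point is $\epsilon$-degenerate, Lemma 3.1 shows that all exact critical points are nondegenerate and that different ones give distinct net points. The Morse inequalities provide at least $b(\mathcal M)$ of them. □

## 4 Hiding a saddle point

We now modify a quadratic saddle inside a small ball so that all its approximate critical points become hard to find. The construction has four steps.

1. We fold a very long flat valley into a bounded region, using a variant of Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban and Overton, 2012).
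2. On the product of two valleys we draw a thin random channel, in the manner of Hirsch et al. (1989).
3. We use the channel to build a periodic family of saddles whose visible critical values increase forever, like an endless staircase.
4. We use the staircase to impose a slope along a second copy of the channel.

The idea of using one hard fixed-point problem to enforce another comes from Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026). The valley and the staircase let us do this with only two descent directions.

Throughout, $m\ge1$ is a fixed integer and $K$ is a sufficiently large integer. Constants in $O(\cdot)$, and the threshold on $K$, may depend on the dimensions. By contrast, $\gamma$ denotes an *absolute* constant, whose value may change between occurrences. A smooth function is *tame* if it and its derivatives up to order three are bounded everywhere by $K^\gamma$, uniformly in the random choices below. The parameters $\delta,\kappa,\eta,\lambda_1,\lambda_2,\epsilon_0$ are negative powers of $K$ with absolute exponents. They are fixed in this order, each sufficiently small relative to the previous ones.

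Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, is convex on $[0,\frac12]$ and concave on $[\frac12,1]$, and has $0\le\chi'\le2$. Then

$$\min[\chi,1-\chi]\le\chi'\qquad\text{and}\qquad\chi'=O(\sqrt{1-\chi}).\tag{4.1}$$

The first bound follows from convexity and concavity. The second holds because $1-\chi$ is nonnegative with bounded second derivative. We also set $\beta(t)=1-\chi(|t|-1)$, which equals $1$ for $|t|\le1$ and $0$ for $|t|\ge2$.

### 4.1 A long valley

Let $y=(s,z)\in\mathbb R\times\mathbb C^m$, viewed as a real Euclidean space. For $a\in[0,1]$, define

$$\tau_1=\beta(s)e^{iKs},\qquad\tau_j=\beta(4|z_{j-1}|-4)\Big(\frac{z_{j-1}}{|z_{j-1}|}\Big)^K\quad(2\le j\le m),$$

$$R_a(y)=\big(z_j-a\,\beta(|z_j|/4)\,\tau_j\big)_{j=1}^m,\qquad F_a(y)=\|R_a(y)\|^2.$$

**Lemma 4.1** *The function $F_a-\|z\|^2$ is tame in $(a,y)$, and $\partial_sF_a=0$ for $|s|\ge2$. Uniformly in $a$ and $y$,*

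$$\sqrt{F_a}=O(\|\nabla F_a\|).\tag{4.2}$$

*Let $\delta=K^{-7}$. On $\{F_1<2\delta\}$ there are a smooth function $\ell$, whose derivatives of orders one to three are bounded by $K^\gamma$, and a unit vector field $X$, such that:*

*(i) the derivatives along $X$ satisfy $XF_1=0$ and $X\ell\ge\frac12$;*

*(ii) if $\pm s\ge3$, then $X=\partial_s$ and $\pm\ell\ge K^m$;*

*(iii) if $|s|\le4$, then $|\ell|\le K^{m+1}$.*

**Proof.** The first two claims follow from the definitions. We next show that

$$\|v\|=O(\|DR_a(y)^Tv\|)\quad\text{whenever $v\in\mathbb C^m$ and }\langle v_j,iR_{a,j}(y)\rangle=0\text{ for all }j.\tag{4.3}$$

Write $g=(g_0,\dots,g_m)=DR_a(y)^Tv$ and

$$\pi_j=\langle v_j,\,i\,a\beta(|z_j|/4)\tau_j\rangle=\langle v_j,iz_j\rangle,$$

with $v_{m+1}=\pi_{m+1}=0$. Differentiation gives

$$g_0=-K\pi_1+O(|v_1|),\qquad g_j=v_j+e_j-K\pi_{j+1}\frac{iz_j}{|z_j|^2}\quad(1\le j\le m).\tag{4.4}$$

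Here $e_j$ comes from differentiating the cutoffs. It is a real multiple of $z_j$, and $|e_j|\le\frac12|v_j|+8|v_{j+1}|$. The last term is absent unless $\frac12<|z_j|<\frac32$.

In that range, taking the inner product with $iz_j$ gives $K|\pi_{j+1}|\le|\pi_j|+\frac32|g_j|$. Starting from the first equation in (4.4), we deduce that

$$K|\pi_{j+1}|=O(\|g\|+\|v\|/K)\qquad(1\le j\le m).$$

Hence $\frac12|v_j|\le8|v_{j+1}|+O(\|g\|+\|v\|/K)$. Backward induction yields $\|v\|=O(\|g\|+\|v\|/K)$, which is (4.3) for large $K$. The choice $v=R_a(y)$ gives (4.2).

The zero set $\Gamma$ of $R_1$ is given by $z_j=\tau_j$, so it is a graph over $s$. It satisfies $z_j=e^{iK^js}$ for $|s|\le1$ and $z=0$ for $|s|\ge2$. Its speed with respect to $s$ is at least $K^m$ on $[-1,1]$, and $O(K^m)$ everywhere.

By (4.2), $\sqrt{F_1}$ decreases along the negative gradient flow of $F_1$ at a rate per unit length that is bounded below. So every $y$ is within $O(\sqrt{F_1(y)})$ of $\Gamma$. If $F_1(y)<2\delta$, this distance is $O(K^{-7/2})$.

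Let $y_0\in\Gamma$ and $A=DR_1(y_0)$. At $y_0$, (4.3) holds for all $v$, so $\|(AA^T)^{-1/2}\|=O(1)$. The $j$-th derivative of $R_1$ is $O(K^j)$. On the unit ball, the map

$$v\mapsto K^3(AA^T)^{-1/2}R_1(y_0+K^{-3}v)$$

therefore differs by $O(1/K)$ in $C^5$ from a linear map with orthonormal rows. By the implicit function theorem, in these rescaled coordinates $\Gamma$ is a graph of $C^5$ norm $O(1/K)$ over a line. On the ball of radius $\frac14$, the nearest-point projection onto $\Gamma$ is then smooth and within $O(1/K)$ in $C^3$ of the projection onto that line.

Let $\ell(y)$ be the signed arclength, measured from $s=0$, of the point of $\Gamma$ nearest to $y$. Let $X(y)$ be the unit vector spanning $\ker DR_1(y)$, oriented so that $X\ell>0$. The local description gives the derivative bounds and $X\ell=1+O(1/K)$, which proves (i). Claims (ii) and (iii) follow from the speed estimates and the form of $\Gamma$ for $|s|\ge2$. □

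### 4.2 A random channel

Let $B=\lfloor K^{m/2}/2\rfloor$, and let $\zeta_0,\dots,\zeta_B$ be independent and uniform on $[0,B]$. Define

$$\zeta(t)=\zeta_j+\chi(t/B-j)(\zeta_{j+1}-\zeta_j)\qquad\text{for }jB\le t\le(j+1)B,\quad0\le j<B,$$

and extend $\zeta$ by constants outside $[0,B^2]$. Set

$$h(t)=3-3\chi(t-B^2)+2K^{m+1}\chi(-t/K^m),$$

$$\mu(t_1,t_2)=\chi\Big(\sqrt{1+(t_2-\zeta(t_1))^2}-h(t_1)\Big).$$

Both $\mu$ and $\partial_2\mu$ are tame. The region $\{\mu<1\}$ is wide on the left, narrows to a channel along the graph of $\zeta$, and ends in the *tip*

$$Z=\{t\in\mathbb R^2\mid B^2\le t_1\le B^2+1,\ |t_2-\zeta_B|\le4\}.$$

A *probe* at $t$ returns all derivatives of $\mu$ at $t$, including its value.

**Lemma 4.2** *A randomized algorithm making at most $q$ probes places one of them in $Z$ with probability at most $16q/B$.*

**Proof.** Fix the random choices of the algorithm. We may assume that $q\le B$. Consider a fictitious run in which the $j$-th probe $t$ is answered correctly if $t_1<jB$, and as if $\mu\equiv1$ otherwise. The position of the $j$-th probe in this run depends only on $\zeta_0,\dots,\zeta_{j-1}$.

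Call that probe lucky if $t_1\ge jB$ and $|t_2-\zeta(t_1)|\le4$. When $t_1\ge jB$, the value $\zeta(t_1)$ is a convex combination of at most two of $\zeta_j,\dots,\zeta_B$. Its conditional density is thus at most $2/B$, and the probe is lucky with probability at most $16/B$.

If no probe is lucky, all the fictitious answers are correct, because $h\le3$ on $[0,\infty)$. The real run then coincides with the fictitious one, and no probe lies in $Z$. □

From now on, $y=(y_1,y_2)$ belongs to $Y=(\mathbb R\times\mathbb C^m)^2$. We write $s=(s_1,s_2)$ for its two real coordinates and $z$ for all the others. Put

$$E_a(y)=F_a(y_1)+F_a(y_2),\qquad E=E_1,\qquad\omega(y)=\beta(2E(y)/\delta),$$

and $t(y)=(\ell(y_1),\ell(y_2))$ where $E<2\delta$. We evaluate $\mu$ and its partial derivatives at $t(y)$, and extend their products with $\omega$ by zero. We say that $y$ *exposes the tip* if $E(y)\le\delta$ and $t(y)\in Z$.

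Let $W(\sigma)=\sigma^2\chi(|\sigma|-3)$. The following three facts hold whenever $E(y)\le\delta$.

**(S1)** $W'(s_2)\,\partial_2\mu\ge0$.

**(S2)** Suppose that $|s_2|\le4$. Then $\mu=1$ if $W'(s_1)>0$, and $\mu=0$ if $W'(s_1)<0$.

**(S3)** If $y$ does not expose the tip, then $\min[\mu,1-\mu]\le2|\partial_2\mu|$ and $|\partial_1\mu|\le K^2|\partial_2\mu|$.

The first two follow from Lemma 4.1(ii)–(iii) and the definition of $\mu$. For the third, note that outside $Z$ the factor $\chi'$ in $\nabla\mu$ vanishes unless the square root exceeds $3$. Thus $|\partial_2\mu|\ge\frac12\chi'$, whereas $|\partial_1\mu|=O(K)\chi'$. Now use (4.1).

### 4.3 An endless staircase

For $w=(y,v)\in Y\times\mathbb R^2$, let

$$Q_0(w)=\|z\|^2-\|s\|^2+2\|v\|^2.$$

This is a nondegenerate quadratic form of index two.

**Lemma 4.3** *There is a smooth function $P(\phi,w)$, periodic in $\phi\in\mathbb R$, such that $P-Q_0$ is tame and*

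$$\|\nabla_wP(\phi,w)\|\le\eta\quad\Longrightarrow\quad\partial_\phi P(\phi,w)\ge\kappa/20\ \text{ or $y$ exposes the tip}.\tag{4.5}$$

*It depends on the random channel only through $\omega\mu$ and $\omega\,\partial_2\mu$, evaluated at $y$.*

**Proof.** *A vector field.* Define

$$\theta(y)=\tfrac12\big(W'(s_1),W'(s_2)\big)+\omega(y)\,(2\mu-1,\ \partial_2\mu).$$

Then $\theta-s$ is tame and $\|\theta-s\|\le32$. We claim that

$$\|\theta(y)\|\ge\tfrac18\quad\text{if $E(y)\le\delta/2$ and $y$ does not expose the tip}.\tag{4.6}$$

Indeed, $\omega=1$ at such a point. If $|\theta_2|<\frac18$, then (S1) gives $|\partial_2\mu|<\frac18$ and $|s_2|\le4$. By (S3), $|2\mu-1|\ge\frac12$. By (S2), the two terms of $\theta_1$ do not have opposite signs, so $|\theta_1|\ge\frac12$.

*A family of saddles.* Let $u=s+v$ and $V(\sigma)=\sigma^2\chi(|\sigma|-128)$. For $a,b\in[0,1]$, set

$$\rho_a=v-a\,\beta(\|v\|/128)\,(\theta(y)-s),$$

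$$G_{a,b}(w)=E_a(y)-V(s_1)-V(s_2)+2\|\rho_a\|^2+b\,\kappa\,\beta(32\|u\|).$$

The function $G_{a,b}-Q_0$ is tame in $(a,b,w)$.

Suppose that $\|\nabla_w G_{a,b}\|\le\eta$. Since $\|D_v\rho_a-I\|\le\frac12$, the gradient in $v$ gives $\|\rho_a\|=O(\eta+b\kappa)$. The term $V'(s_j)$ is nonzero only where $\partial_{s_j}E_a=0$, so it cannot cancel any component of $\nabla E_a$. The gradient in $y$ and (4.2) therefore give

$$\sqrt{E_a}+\|\rho_a\|\le K^\gamma(\eta+b\kappa),\tag{4.7}$$

where $\gamma$ does not depend on the choice of $\kappa$ or $\eta$.

*A lower barrier.* On the subspace $u=0$ we have $\|\rho_1\|\ge\|s\|-32$. If $V(s_1)+V(s_2)>0$, then $\|s\|\ge128$, and hence $2\|\rho_1\|^2\ge\|s\|^2\ge V(s_1)+V(s_2)$. Consequently,

$$G_{1,1}\ge\kappa\quad\text{when }u=0.\tag{4.8}$$

In the coordinates $\xi=(z,s-2u)$ and $u$, we have $Q_0=\|\xi\|^2-2\|u\|^2$. Let $L=K^\gamma\ge2$ bound the function $D=G_{1,1}-Q_0$ and its gradient in these coordinates. With $\varsigma(t)=\int_0^t\beta$, define

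$$D_1(\xi)=\Big(2L-\frac\kappa4\Big)\,\varsigma\Big(\frac{\|\xi\|^2}{2L}\Big),\qquad D_2(u)=\frac{L^2}\kappa\,\varsigma(\|u\|^2),\qquad Q_-=Q_0-D_1-D_2.$$

Both $D_1$ and $D_2$ are tame.

By (4.8), $D(\xi,0)\ge\max[\kappa-\|\xi\|^2,-L]$. Treating $\|\xi\|^2\le2L$ and $\|\xi\|^2\ge2L$ separately, we obtain $D(\xi,0)+D_1(\xi)\ge\frac34\kappa$. Also,

$$D(\xi,0)-D(\xi,u)\le L\min[\|u\|,2]\le\tfrac14\kappa+D_2(u).$$

Together these give

$$G_{1,1}\ge Q_-+\kappa/2\quad\text{everywhere}.\tag{4.9}$$

*The loop.* Define $T(\phi,\cdot)$ for $0\le\phi\le5$ by the five stages

$$Q_0\ \to\ G_{0,0}\ \to\ G_{1,0}\ \to\ G_{1,1}\ \to\ Q_-+\tfrac\kappa2\ \to\ Q_0+\tfrac\kappa2 .$$

Stage $j$ has parameter $a=\chi(\phi-j+1)$. Stage 2 follows $G_{a,0}$, Stage 3 follows $G_{1,a}$, and the others interpolate linearly in $a$. Suppose that $\|\nabla_wT\|\le\eta$ and that $y$ does not expose the tip. We bound $\partial_\phi T$ from above in each stage.

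1. Since $\sigma V'(\sigma)\ge0$, the gradient in $s$ gives $(1-a)|s_j|\le\eta$. Moreover, $0\le\sigma^2-V(\sigma)=O(\sqrt{|\sigma|})$. By (4.1), $\partial_\phi T=O(\sqrt\eta)$.
2. Here $\partial_\phi T=O(\sqrt{E_a}+\|\rho_a\|)$, which is at most $K^\gamma\eta$ by (4.7).
3. For small enough $\kappa$ and $\eta\le\kappa$, (4.7) gives $E\le\delta/2$ and $\|\rho_1\|\le\frac1{32}$. Then $\|v\|\le33$, so $\rho_1=u-\theta$. By (4.6), $\|u\|>\frac1{16}$. Hence $\beta(32\|u\|)=0$ and $\partial_\phi T=0$.
4. By (4.9), $\partial_\phi T\le0$.
5. The gradients of $T$ in $\xi$ and $u$ have norms at least $\kappa\|\xi\|/(4L)$ and $4\|u\|$. Hence $\partial_\phi T\le2(D_1+D_2)\le K^\gamma\eta^2$.

For small enough $\eta$, we thus have $\partial_\phi T\le\kappa/20$ in every stage. Extend $T$ by $T(\phi+5,w)=T(\phi,w)+\kappa/2$. The extension is smooth because $\chi$ is flat at $0$ and $1$. Then

$$P(\phi,w)=T(-\phi,w)+\kappa\phi/10$$

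has period five and satisfies all the claims. □

### 4.4 The hidden saddle

Take a second copy $y'$ of the variable $y$, and keep $w=(y,v)$. In the next formula and in the proof of Lemma 4.4, the quantities $E,s,t,\omega,\mu$ are evaluated at $y'$. With $\nu=\chi(3\mu-1)$, define

$$\begin{aligned}\Phi(y',w)={}&E+W(s_1)+W(s_2)+\lambda_1\omega\mu+\lambda_2Q_0(w)\\&+\lambda_2\,\omega\,\big[\nu P(t_1,w)+(1-\nu)P(-t_1,w)-Q_0(w)\big].\end{aligned}$$

The staircase thus runs in one direction inside the channel and in the other direction outside it.

**Lemma 4.4** *The function $\Phi-\|y'\|^2-\lambda_2Q_0$ is tame. If $\|\nabla\Phi(y',w)\|\le\epsilon_0$, then $y$ or $y'$ exposes the tip.*

**Proof.** Tameness follows from Lemmas 4.1 and 4.3. Suppose that $\|\nabla\Phi\|\le\epsilon_0$ and that neither point exposes the tip. The terms $W'(s_j)$ cannot cancel components of $\nabla E$, so

$$\|\nabla E\|\le\epsilon_0+K^\gamma(\lambda_1+\lambda_2),$$

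with $\gamma$ independent of $\lambda_1$ and $\lambda_2$. By (4.2), $E<\delta/2$ when the parameters are small enough. Hence $\omega=1$ near $y'$.

Let $X_1$ and $X_2$ be the fields of Lemma 4.1 on the two factors of $y'$, and put

$$\Lambda=\lambda_1+3\lambda_2\,\chi'(3\mu-1)\,[P(t_1,w)-P(-t_1,w)].$$

The term in square brackets is bounded by $K^\gamma$, so $\frac12\lambda_1\le\Lambda\le2\lambda_1$ for small $\lambda_2$. By Lemma 4.1(i)–(ii),

$$X_2\Phi=W'(s_2)+(X_2t_2)\,\Lambda\,\partial_2\mu.$$

By (S1), these two terms do not cancel. Hence $|s_2|\le4$ and $|\partial_2\mu|\le4\epsilon_0/\lambda_1$. For small $\epsilon_0$, (S3) now gives

$$\min[\mu,1-\mu]<\tfrac13\qquad\text{and}\qquad|\Lambda\,\partial_1\mu|\le8K^2\epsilon_0.$$

In particular, $\sigma=2\nu-1$ equals $1$ or $-1$, and $\nabla_w\Phi=\lambda_2\nabla_wP(\sigma t_1,w)$. If $\epsilon_0\le\lambda_2\eta$, then (4.5) yields $\partial_\phi P(\sigma t_1,w)\ge\kappa/20$. Finally, $\sigma W'(s_1)\ge0$ by (S2), and so

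$$\sigma X_1\Phi=\sigma W'(s_1)+(X_1t_1)\big[\sigma\Lambda\,\partial_1\mu+\lambda_2\,\partial_\phi P(\sigma t_1,w)\big]\ge\frac12\Big(\frac{\lambda_2\kappa}{20}-8K^2\epsilon_0\Big).$$

This exceeds $\epsilon_0$ when $\epsilon_0$ is small enough, a contradiction. □

It remains to confine the modification to a small ball.

**Lemma 4.5** *Let $d\ge16m+8$, and let $Q$ be a diagonal quadratic form on $\mathbb R^d$ with coefficients $\pm1$ and index between $2$ and $d-2$. There is a smooth function $\Psi$, depending on the random channel, such that:*

*(i) $\Psi-Q$ is tame and vanishes for $\|x\|\ge1/K$;*

*(ii) the value and all derivatives of $\Psi$ at $x$ are determined by at most two probes, whose positions depend only on $x$;*

*(iii) if $\|\nabla\Psi(x)\|\le K^{-\gamma}$, one of these probes lies in $Z$.*

**Proof.** By changing signs, we may assume that $Q$ has at least $d/2\ge8m+4$ positive squares. The form $\|y'\|^2+\lambda_2Q_0$ has $8m+4$ positive squares and two negative ones. Scale the variables of $\Phi$ so that the coefficients become $\pm1$, and add the remaining squares of $Q$ in new variables.

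This gives a function $Q+\psi$ with $\psi$ tame. It satisfies (ii) and (iii) by Lemma 4.4, the probes being $t(y)$ and $t(y')$ whenever these are defined.

Let $L'=K^\gamma$ bound $\psi$ and its gradient, and replace $\psi$ by $\tilde\psi=\beta(\|x\|/(4L'))\,\psi$. Nothing changes for $\|x\|\le4L'$. Elsewhere, the gradient of $Q+\tilde\psi$ has norm at least $8L'-L'-\frac12\ge1$. Now take

$$\Psi(x)=Q(x)+(8KL')^{-2}\,\tilde\psi(8KL'x).$$

All these scalings change the bounds only by absolute powers of $K$. □

## 5 Complexity of finding more than $2r+2$ critical points

Lemma 4.5 applies to every index except $0$, $1$, $d-1$ and $d$. We therefore need a Morse function with as few critical points of these four indices as possible.

We use the classical handle-trading theorem (Wall, 1971; see Milnor, 1965, Section 8, for the simply connected case). Let $\mathcal W$ be a compact connected cobordism of dimension at least six. Suppose that its incoming boundary is nonempty and connected, and that the fundamental group of this boundary maps onto $\pi_1(\mathcal W)$. Then the handles of index $0$ and $1$ can be removed from any handle decomposition of $\mathcal W$, without changing the number of handles of any index above three.

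**Lemma 5.1** *Suppose that A.1 holds and that $d\ge6$. For every $k$, there is a smooth Morse function $f_0$ on $\mathcal M$ with at least $k$ critical points, exactly $2r+2$ of which have index in $\{0,1,d-1,d\}$.*

**Proof.** Embed two disjoint wedges of $r$ circles in $\mathcal M$, each generating $\pi_1(\mathcal M)$. If $r=0$, take two points. Their regular neighbourhoods each consist of one $0$-handle and $r$ $1$-handles.

Let $\mathcal W$ be the closure of the complement of these neighbourhoods. By general position, $\pi_1(\mathcal W)\cong\pi_1(\mathcal M)$, and the fundamental group of each boundary component maps onto it. Trading handles from one end of $\mathcal W$ and then from the other leaves only indices between $2$ and $d-2$.

Glue back the first neighbourhood, and the second with its dual decomposition. This adds one handle of each index $0$ and $d$, and $r$ handles of each index $1$ and $d-1$. Finally, add cancelling pairs of indices $2$ and $3$ as needed, and take a Morse function realizing the decomposition. □

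**Theorem 5.2** *There is an absolute constant $\alpha>0$ with the following property. Suppose that A.1 holds, that $d\ge24$ and that $k\ge2r+3$. Let $\epsilon$ be sufficiently small, depending on $\mathcal M$ and $k$. Consider any randomized algorithm that knows $\mathcal M$ and makes at most $\epsilon^{-\alpha d}$ evaluations, each returning $f$ and its derivatives of all orders. Then there is a $C^\infty$ objective satisfying A.2, with at least $k$ pairwise distinct exact critical points, on which the algorithm solves $\mathcal P_k$ with probability less than $\frac12$.*

**Proof.** Let $m=\lfloor(d-8)/16\rfloor$, so that $m\ge d/40$. Take $f_0$ from Lemma 5.1, and fix disjoint Morse charts in which $f_0=f_0(p)+Q(x)$. At each critical point of index between $2$ and $d-2$, replace $Q$ by the function $\Psi$ of Lemma 4.5, using the same random channel in every chart. Multiply the result by $K^{-\gamma_1}$, with $\gamma_1$ absolute and large enough, to obtain an objective $f$ satisfying A.2.

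Each modified chart still contains an exact critical point near its centre, because $\nabla\Psi=\nabla Q$ has degree $\pm1$ on a sphere surrounding the modification. So $f$ has at least $k$ pairwise distinct critical points.

Choose $K=\lfloor\epsilon^{-1/\gamma_2}\rfloor$, where $\gamma_2\ge3\gamma_1+3$ is a large absolute constant. Outside the charts, $\|\operatorname{grad}f_0\|$ is bounded away from zero, so $f$ has no $\epsilon$-critical point there.

In each of the $2r+2$ unmodified charts, the $\epsilon$-critical points lie within $O(K^{\gamma_1}\epsilon)=O(\epsilon^{2/3})$ of the centre. No two of them are distinct. None is $\epsilon$-degenerate, since their Hessian eigenvalues exceed $K^{-\gamma_1-1}\ge\epsilon^{1/3}$ in modulus.

Every solution of $\mathcal P_k$ therefore includes an $\epsilon$-critical point in a modified chart. For large enough $\gamma_2$, Lemma 4.5(iii) shows that one of the probes associated with this point lies in $Z$.

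An algorithm making $N$ evaluations can be simulated with $2N$ probes, and its output examined with $2k$ more. By Lemma 4.2, its probability of success, averaged over the channel, is at most $32(N+k)/B$. Here $B$ is at least a constant multiple of $\epsilon^{-d/(80\gamma_2)}$. With $\alpha=1/(100\gamma_2)$ and $N\le\epsilon^{-\alpha d}$, this probability tends to zero with $\epsilon$. Some channel therefore gives the required objective. □

Allowing evaluations at infeasible points does not help. Extend $f$ to $\mathbb R^n$ by composing it with the nearest-point projection onto $\mathcal M$ and multiplying by a fixed cutoff. Any evaluation of the extension is then determined by one evaluation on $\mathcal M$.

## 6 Conclusions

For a known feasible set that is a closed connected manifold of dimension $d\ge24$, we have located exactly where the evaluation exponent of $\mathcal P_k$ starts to grow with $d$. Up to $2r+2$ critical points, or else a nearly degenerate one, can be found in $O(\epsilon^{-4})$ evaluations. Asking for one more costs at least $\epsilon^{-\alpha d}$. So although constraints leave the $O(\epsilon^{-2})$ bound for one critical point unchanged, they decide how many more are within reach. They do so through the fundamental group alone, however many further points the higher homology guarantees.

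These results have limits. The constant $\alpha$ given by the proof is small, so the two bounds separate only for large $d$. The constants in the upper bounds depend on $\mathcal M$, and work that does not involve the objective is not counted. The lower bound concerns objectives known only through evaluations, and does not rule out faster methods for structured objectives such as quadratics.

Several questions remain. We do not claim that the exponent four is optimal. The hidden critical points of Section 4 may be degenerate, and we do not know whether Theorem 5.2 survives a promise that no $\epsilon$-degenerate point exists. Finally, inequality constraints give feasible sets with boundaries and corners, where the critical points of $f$ and $-f$ differ, and the threshold for that case is still to be determined.
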